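# HOW FAR POLYAK'S THEOREM ON THE GRADIENT METHOD EXTENDS UNDER A CENTER-LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the gradient method for $F(x)=0$ in real Hilbert spaces. We assume that $F'$ has singular values in $[\xi,M]$ and is center-Lipschitz with constant $L_0$, and that the steps are positive, not summable and at most $2(1-\tau)/M^2$. For all $\kappa=M/\xi>1$ and $0<\tau<1$, the largest value of $L_0\|F(x_0)\|/\xi^2$ that guarantees convergence is, up to absolute constant factors,
$$\min\Big\{1,\ \sqrt{\kappa\tau},\ \kappa^2\tau\log\Big(2+\frac1{\kappa^3\tau}\Big)\Big\}.$$
The third term disappears for invertible derivatives. For general derivatives we also find the exact asymptotic constant, $1/2$, as $\kappa^3\tau\to0$. Sharpness is shown by smooth examples in at most five unknowns.

*Mathematics Subject Classification:* 65J15, 65H10, 47J25.

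*Keywords:* Gradient method, semilocal convergence, Hilbert space, center-Lipschitz condition, sharp threshold.

## 1. Introduction

Let $X,Y$ be real Hilbert spaces, let $D\subseteq X$ be open, and let $F:D\to Y$ be Fréchet-differentiable. We seek a solution of
$$F(x)=0\tag{1.1}$$
by the gradient method
$$x_{n+1}=x_n-a_nF'(x_n)^*F(x_n),\qquad n=0,1,2,\dots\tag{1.2}$$
Polyak [7] proved its semilocal convergence when $F'$ is Lipschitz and, for some $\xi>0$,
$$\xi\|y\|\le\|F'(x)^*y\|\le M\|y\|\qquad(x\in D,\ y\in Y).\tag{1.3}$$
Argyros and George [1, Corollary 2.5] weakened Lipschitz continuity to the center-Lipschitz condition
$$\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|\qquad(x\in D).\tag{1.4}$$
Their steps may approach the limit $2/M^2$ of the linear theory. We measure the distance from this limit by $\tau\in(0,1)$ and assume
$$0<a_n\le\frac{2(1-\tau)}{M^2},\qquad\sum_n a_n=\infty.\tag{1.5}$$

Put $\kappa=M/\xi$ and $h=L_0\|F(x_0)\|/\xi^2$. For the constant step $a=2(1-\tau)/M^2$, condition (1.3) supplies the parameters $\lambda=aM$ and $1-\gamma=\min\{a\xi^2,2\tau\}$ in [1, Theorem 2.1]. The criterion of that theorem then requires
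$$h\le\frac18\min\Big\{\frac1{\kappa^2},\ \frac{\kappa^2\tau^2}{(1-\tau)^2}\Big\}.\tag{1.6}$$

The closest later results known to us are due to Oymak and Soltanolkotabi, in finite dimension. Under (1.4), [5, Theorem 2.1] gives convergence for $h\le1/(16\kappa)$ and $a\le1/(2M^2)$. For $a\le1/(3M^2)$, [6, Theorem 6.13] allows $h$ up to an absolute constant. These theorems do not cover steps near $2/M^2$. For smooth problems, large steps are known to cause an oscillation together with a drift along the solution set [2], [4]. Those papers describe the dynamics near that set, rather than worst-case criteria under (1.4).

We determine how far (1.6) can be improved. Let $H(\kappa,\tau)$ be the supremum of the numbers $h_0$ such that (1.2) converges to a solution whenever (1.3)–(1.5) hold with $D=X$ and $h\le h_0$. Define $H_{\rm inv}(\kappa,\tau)$ likewise, admitting only invertible $F'(x_0)$. Write $\asymp$ for equality up to positive absolute constant factors. For all $\kappa>1$ and $0<\tau<1$ we prove
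$$H_{\rm inv}(\kappa,\tau)\asymp\min\{1,\sqrt{\kappa\tau}\},\tag{1.7}$$
$$H(\kappa,\tau)\asymp\min\Big\{1,\ \sqrt{\kappa\tau},\ \kappa^2\tau\log\Big(2+\frac1{\kappa^3\tau}\Big)\Big\}.\tag{1.8}$$
Moreover, uniformly in $\kappa>1$,
$$H(\kappa,\tau)=\Big(\frac12+o(1)\Big)\kappa^2\tau\log\frac1{\kappa^3\tau}\qquad\text{as }\kappa^3\tau\to0.\tag{1.9}$$

Thus a criterion independent of $\kappa$, known for short steps from [6], persists up to the step $2(1-1/\kappa)/M^2$. Beyond that step the threshold decays like a square root. A second transition, at $\tau\asymp\kappa^{-3}$, occurs only for underdetermined equations. Its logarithm arises because (1.4) lets the drift along $\ker F'(x_0)$ grow in proportion to the distance already travelled. The absolute constants in our general sufficient condition are small and have not been optimized.

Section 2 contains the convergence theorem, which bounds $H$ and $H_{\rm inv}$ from below. Section 3 gives the examples that bound them from above.

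## 2. Semilocal Convergence

We write $\overline U(x,\rho)$ for the closed ball with center $x$ and radius $\rho$, and put $m=\min\{1,\sqrt{\kappa\tau}\}$. Condition (1.5) remains true when $\tau$ is decreased, so the restriction on $\tau$ below excludes no step sequence.

**Theorem 2.1.** *Let $0<\tau\le\varepsilon\le10^{-4}$. Put $\Lambda=1$ if $F'(x_0)$ is invertible, and*
$$\Lambda=\exp\frac{(1+700\varepsilon)h}{\kappa^2\tau}$$
*otherwise. Let $R=4\Lambda\|F(x_0)\|/(\varepsilon\xi)$. Assume that*

(i) *conditions (1.3)–(1.5) hold;*

(ii) *$12h\Lambda\le\varepsilon^2m$;*

(iii) *$\overline U(x_0,3R)\subseteq D$.*

*Then the iterates (1.2) exist, lie in $\overline U(x_0,R)$ and converge to a solution of (1.1). They satisfy*
$$\|F(x_n)\|\le\frac{\kappa}{2\varepsilon}\|F(x_0)\|\exp\Big(-\frac18\min\{\xi^2,\tau M^2\}\sum_{j<n}a_j\Big).\tag{2.1}$$

*Proof.* Translating, and replacing $F,L_0,a_n$ by $F/\xi,L_0/\xi,\xi^2a_n$, we may assume $x_0=0$, $\xi=1$ and $M=\kappa$. We may also assume $F(0)\ne0$. Put $T=F'(0)$ and $\delta=\varepsilon m$, so that
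$$\delta\le\varepsilon,\qquad\delta^2\le\varepsilon^2\tau M.\tag{2.2}$$
By (ii), $\|F'(x)-T\|\le\delta$ on $\overline U(0,3R)$. Hence $F$ is $M$-Lipschitz and $F-T$ is $\delta$-Lipschitz on this ball.

The residual need not decrease at each step. We therefore follow it together with the part of the error that belongs to small singular values, and close the two estimates by a small-gain argument in the spirit of [8].

*Step 1: coordinates.* By (1.3) and the polar decomposition, we may identify $X$ with $Y\oplus\ker T$ so that $T(r,k)=Sr$, where $S$ is self-adjoint with spectrum in $[1,M]$. Let $Q$ be the spectral projection of $S$ for $[0,M/2]$.

For $\|k\|\le2R$, the map $r\mapsto r-S^{-1}F(r,k)$ is a $\delta$-contraction on $\{\|r\|\le2R\}$. Its values have norm at most $\|F(0)\|+3\delta R\le2R$. Its fixed point $\varphi(k)$ satisfies $F(\varphi(k),k)=0$. Comparing two such zeros gives
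$$\|\varphi(k)-\varphi(k')\|\le\delta\big(\|\varphi(k)-\varphi(k')\|+\|k-k'\|\big),$$
so $\varphi$ is $2\delta$-Lipschitz.

For $x=(r,k)\in\overline U(0,2R)$ define
$$e=r-\varphi(k),\qquad f=\|F(x)\|,\qquad p=\|Qe\|,\qquad v=\|SQe\|.$$
From $\|F(x)-Se\|\le\delta\|e\|$ we get
$$\|e\|\le\|Se\|\le2f,\qquad p\le v,\qquad\|QF(x)-SQe\|\le2\delta f.\tag{2.3}$$

*Step 2: one iteration.* Let $x$ and $x_+=x-au$ be consecutive iterates in $\overline U(0,2R)$, where $J=F'(x)$ and $u=J^*F(x)$. Then $aM\le2$, $\|u\|\le Mf$, and
$$u=(SF(x)+w,\ w'),\qquad\|(w,w')\|\le\|J-T\|f\le\delta f.\tag{2.4}$$
Put $\mu=(1-200\varepsilon)\tau M^2$, $\omega=\tau M^2+\delta M$ and $b=4\omega$. We claim that
$$p_+^2\le p^2-\tfrac a2v^2+68a\delta^2f^2,\tag{2.5}$$
$$f_+^2\le f^2-2a\mu f^2+2abfv.\tag{2.6}$$

By (2.4) and the Lipschitz bound for $\varphi$, we have $e_+=e-aSF(x)+a\zeta$ with $\|\zeta\|\le2\delta f$. By (2.3),
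$$\langle Qe,SQF(x)-Q\zeta\rangle\ge v^2-4\delta fv,\qquad\|SQF(x)-Q\zeta\|\le\tfrac M2(v+6\delta f).$$
Since $aM^2\le2$, it follows that
$$p_+^2\le p^2+a(-v^2+8\delta fv+36\delta^2f^2).$$
The inequality $8\delta fv\le v^2/2+32\delta^2f^2$ now gives (2.5).

To prove (2.6), put $d=F(x)-F(x_+)$ and $G=F(x)+F(x_+)$. Then
$$\|d\|\le\frac{2(1-\tau)}M\|u\|,\qquad\|d-aTu\|\le a\delta\|u\|,\qquad\|d-aJu\|\le2a\delta\|u\|.$$
Squaring $\|J^*G-2u\|=\|J^*d\|\le2(1-\tau)\|u\|$ yields
$$\langle u,J^*G\rangle\ge\tfrac14\|J^*G\|^2+\tau(2-\tau)\|u\|^2.$$
As $f^2-f_+^2=\langle d,G\rangle$, we obtain
$$f^2-f_+^2\ge a\Big(\tfrac14\|J^*G\|^2+\tau(2-\tau)\|u\|^2-2\delta\|u\|\|G\|\Big).\tag{2.7}$$
Also $2f\le\|G\|+\|d\|\le\|G\|+2\|u\|/M$, which implies $\|u\|^2\ge M^2(f^2-f\|G\|)$. Therefore
$$f^2-f_+^2\ge a\Big(\tfrac14\|J^*G\|^2+\tau(2-\tau)M^2f^2-2\omega f\|G\|\Big).\tag{2.8}$$

We next estimate $G$. The identity
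$$G=(2I-aS^2)F(x)-aSw-(d-aTu)$$
and (2.3) give $\|QG\|\le2v+8\delta f$. Furthermore,
$$\|(I-Q)G\|\le\tfrac2M\|SG\|\le\tfrac2M\|J^*G\|+2\delta\|G\|.$$
Hence $\|G\|\le4v+16\delta f+\frac4M\|J^*G\|$, and so
$$2\omega f\|G\|\le8\omega fv+\tfrac14\|J^*G\|^2+\big(32\omega\delta+64\omega^2/M^2\big)f^2.$$
By (2.2) and $\tau\le\varepsilon$, we have $\omega\delta\le2\varepsilon\tau M^2$ and $\omega^2/M^2\le4\varepsilon\tau M^2$. Substitution in (2.8) proves (2.6). We also record that
$$\delta b\le9\varepsilon\mu.\tag{2.9}$$

*Step 3: summation.* Suppose $x_0,\dots,x_n\in\overline U(0,2R)$. For $\nu\in\{0,1\}$ put
$$\theta_\nu^2=\frac{70\delta^2}{\nu+\mu},\qquad W=p^2+\theta_\nu^2f^2.$$
By (2.9), $2\theta_\nu^2bfv\le\delta fv\le v^2/4+\delta^2f^2$. Thus (2.5) and (2.6) give
$$W_+\le W-\tfrac a4v^2+a(\nu-\mu)\theta_\nu^2f^2.\tag{2.10}$$
Since $m^2/(\tau M^2)\in[M^{-2},1]$, we have $8\varepsilon/M\le\theta_0\le1$. Also $\theta_1\le9\delta$. In both cases $W_0\le9f_0^2$.

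For $\nu=0$, (2.10) gives $W_+\le(1-a\min\{1/4,\mu\})W$. This proves (2.1) up to index $n$, and shows that
$$p_j\le3f_0,\qquad f_j\le\frac{Mf_0}{2\varepsilon}\qquad(j\le n).\tag{2.11}$$

For $\nu=1$ put $Z=\sqrt W$. Then $\theta_1f\le Z\le v+\theta_1f$, so $v^2/Z\ge v-\theta_1f$. Apply the inequality $2Z(Z_+-Z)\le Z_+^2-Z^2$ to (2.10), and its analogue for $f$ to (2.6). This gives
$$Z_+\le Z-\tfrac a8v+\tfrac58a\theta_1f,\qquad f_+\le f-a\mu f+abv.$$
Both inequalities are trivial if $f=0$. With $\Sigma=\sum_{j<n}a_jf_j$, summing them yields
$$\sum_{j<n}a_jv_j\le24f_0+45\delta\Sigma,\qquad\mu\Sigma\le f_0+b\sum_{j<n}a_jv_j.$$
By (2.9), $(1-405\varepsilon)\mu\Sigma\le(1+24b)f_0$. Since
$$\frac{24b}{\tau M^2}=96\Big(1+\frac\delta{\tau M}\Big)\le\frac{97}m,$$
we conclude that
$$\Sigma\le\frac{f_0}{1-605\varepsilon}\Big(\frac1{\tau M^2}+\frac{97}m\Big).\tag{2.12}$$

*Step 4: location of the iterates.* By (2.3) and (2.11),
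$$\|e_j\|\le p_j+\tfrac2M\|Se_j\|\le3f_0+2f_0/\varepsilon.$$
Since $\|\varphi(0)\|=\|e_0\|\le2f_0$, it follows that
$$\|x_j\|\le\rho_j:=\frac{3f_0}\varepsilon+(1+2\varepsilon)\|k_j\|\qquad(j\le n).$$
If $T$ is invertible, then $k_j=0$ and $\rho_n\le R$. In general, (2.4) and (1.4) give $\|k_{j+1}-k_j\|\le a_jL_0\rho_jf_j$. By (2.12) and $h/m\le\varepsilon^2/12$,
$$\rho_n\le\rho_0\exp\big((1+2\varepsilon)L_0\Sigma\big)\le\frac{3f_0}\varepsilon\exp\Big((1+700\varepsilon)h\Big(\frac1{\tau M^2}+\frac{97}m\Big)\Big)\le R.$$

Thus $\|x_n\|\le R$. By (2.11), $\|x_{n+1}-x_n\|\le2f_n/M\le R$, so $x_{n+1}\in\overline U(0,2R)$. By induction, all the estimates hold for every $n$. By (2.12), $\sum\|x_{n+1}-x_n\|\le M\sum a_nf_n<\infty$, so the iterates converge. Their limit is a solution by (2.1) and (1.5). □

**Remark 2.2.** For $a_n\le1/M^2$, inequality (2.7) alone gives a much better constant. Its derivation holds for every $\tau\in(0,1)$ and every bound $\delta$ for $\|F'-T\|$ on $[x,x_+]$. Keep the normalization above, and take $D=X$, $\tau=1/2$ and $h\le1/16$. Then $\delta=1/4$ is valid on $\overline U(0,4f_0)$. Since $\|G\|\le\|J^*G\|$ and $f\le\|u\|$, (2.7) gives
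$$f^2-f_+^2\ge\tfrac a2\|u\|^2,\qquad\text{hence}\qquad\|x_+-x\|\le4(f-f_+).$$
Each step has length at most $f_n$, so induction gives $\|x_n\|+4f_n\le4f_0$. Moreover, $\sum a_nf_n\le\sum\|x_{n+1}-x_n\|\le4f_0$, so the iterates converge to a solution. Therefore $H(\kappa,\tau)\ge1/16$ for $\tau\ge1/2$. The potential $\|x\|+4f$ is the one used in [5].

**Corollary 2.3.** *The lower estimates in (1.7), (1.8) and (1.9) hold.*

*Proof.* Take $\varepsilon=10^{-4}$. Replacing $\tau$ by $\min\{\tau,\varepsilon\}$ reduces the right sides of (1.7) and (1.8) by at most an absolute factor, so we may assume $\tau\le\varepsilon$. Theorem 2.1 gives $H_{\rm inv}\ge\varepsilon^2m/12$.

Put $t=\kappa^3\tau$, and let $h\le c\min\{m,\kappa^2\tau\log(2+1/t)\}$ with $c\le1/5$. Then $\Lambda\le(2+1/t)^{1/4}$. If $t\ge1$, then $h\Lambda/m\le2c$. If $t<1$, then $m=\sqrt{\kappa\tau}$ and
$$h\Lambda/m\le c\sqrt t\,(2+1/t)^{1/4}\log(2+1/t).$$
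The factor multiplying $c$ is bounded on $(0,1)$. So (ii) holds for a sufficiently small absolute constant $c$.

Finally, fix $0<c<1/2$ and choose $\varepsilon\le10^{-4}$ with $(1+700\varepsilon)c<1/2$. For $h\le c\kappa^2\tau\log(1/t)$ and $t\to0$, we have $\tau\le t\le\varepsilon$ and
$$h\Lambda/m\le c\,t^{1/2-(1+700\varepsilon)c}\log(1/t)\to0.$$
Hence (ii) holds for all sufficiently small $t$. □

## 3. Examples

We give one example for each term in (1.8). Throughout, $\xi=1$ and $M=\kappa>1$, and $O_\phi$ is the rotation of $\mathbb R^2$ through the angle $\phi$. An $l'\times l$ matrix with $l'\le l$ is called *regular* if its $l'$ singular values lie in the open interval $(1,M)$.

The next lemma reduces each construction to a choice of matrices. It uses the classical device of turning slowly on a logarithmic scale, as in John [3].

**Lemma 3.1.** *Let $T=J_0$ be regular. Let $x_0,x_1,\dots$ be distinct points of $\mathbb R^l$ with $\|x_n\|\to\infty$ and*
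$$x_{n+1}=x_n-a_nJ_n^*Tx_n.\tag{3.1}$$
*Assume that for each $n\ge1$ there is a smooth path $J_n(t)$, $0\le t\le1$, of regular matrices from $T$ to $J_n$ with*
$$\|J_n(t)-T\|<L_0\|x_n-x_0\|.$$
*Then there is a $C^\infty$ map $F:\mathbb R^l\to\mathbb R^{l'}$ satisfying (1.3) and (1.4) everywhere, with $F(0)=0$ and $F(x_0)=Tx_0$, for which (1.2) generates $\{x_n\}$.*

*Proof.* The points $x_n$ are isolated. They are nonzero, since otherwise (3.1) would repeat a point. Choose disjoint balls $\overline U(x_n,\rho_n)$ that miss the origin, with $\rho_n\le1$ and
$$\max_t\|J_n(t)-T\|<L_0(\|x_n-x_0\|-\rho_n)\qquad(n\ge1).$$
This family is locally finite. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On the $n$-th ball, $n\ge1$, put
$$F(x)=Tx_n+J_n(\chi_n(x))(x-x_n),\qquad\chi_n(x)=\psi\Big(\frac1{K_n}\log\frac{\rho_n}{\|x-x_n\|}\Big),$$
with $\chi_n(x_n)=1$. Elsewhere put $F(x)=Tx$.

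Then $F$ is smooth, $F(x_n)=Tx_n$ and $F'(x_n)=J_n$. On the $n$-th ball,
$$\|F'(x)-J_n(\chi_n(x))\|\le K_n^{-1}\max|\psi'|\,\max_t\|J_n'(t)\|.$$
The paths are compact and all the assumed inequalities are strict. So (1.3) and (1.4) hold if each $K_n$ is large enough. □

**Example 3.2.** *For every sequence of positive steps and every $h_0>\sqrt2$, there is a smooth map $F:\mathbb R^3\to\mathbb R^3$ satisfying (1.3) and (1.4), with $h<h_0$, for which (1.2) does not converge to a solution.*

The numbers $z_n=\prod_{j<n}(1-a_j\sigma^2)$ are polynomials in $\sigma$ of different degrees. So they are distinct and nonzero for all but countably many $\sigma$. Choose such a $\sigma\in(1,M)$ close to $1$, a small $\eta>0$, and $L_0$ such that, with $\phi=\pi/2+\eta$,
$$2\sigma\sin(\phi/2)<(1-\eta)L_0,\qquad\sigma L_0<h_0.$$
Let $T=\sigma I$ on $\mathbb R\times\mathbb R^2$. If $z_n\not\to0$, take $F=T$ and $x_0=(1,0)$.

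Otherwise $\sum a_n=\infty$, and there is $N\ge1$ with $|z_n|\le\eta$ for $n\ge N$. Let $J_n=T$ for $n<N$ and $J_n=\sigma\,\mathrm{diag}(1,O_\phi)$ for $n\ge N$. Start from $x_0=(1,w_0)$, where $w_0\ne0$ is so small that $L_0\|Tx_0\|<h_0$. Then (3.1) gives $x_n=(z_n,w_n)$, with $w_N\ne0$ and
$$\|w_{n+1}\|\ge(1+a_n\sigma^2\sin\eta)\|w_n\|\qquad(n\ge N).$$
Hence $\|x_n\|\to\infty$. Lemma 3.1 applies, with constant paths for $n<N$ and the paths $\sigma\,\mathrm{diag}(1,O_{t\phi})$ for $n\ge N$.

If $F'$ is Lipschitz on $X$ with a known constant, sufficiently short steps give convergence from any given starting point. This example shows that knowing only the center-Lipschitz constant does not suffice.

In the remaining examples the step is constant, $a_n=a=2(1-\tau)/M^2$. We put
$$\delta_*=\sqrt{(\kappa+1)\tau}.$$

**Example 3.3.** *Smooth maps $\mathbb R^3\to\mathbb R^3$ show that $H_{\rm inv}(\kappa,\tau)\le\delta_*$.*

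We first construct an instability in the plane. For $1<s_2<s_1<M$ put
$$\alpha=\frac{s_1+s_2}2,\qquad\beta=\frac{s_1-s_2}2,\qquad\tau'=1-\frac{as_1^2}2.$$
Let $P=\mathrm{diag}(1,-1)$, $B=\mathrm{diag}(s_1,s_2)$ and
$$B_\phi=O_{\phi/2}BO_{\phi/2}=\alpha O_\phi+\beta P.$$
Every $B_\phi$ is regular. Also $PB_\phi P=B_{-\phi}$ and $\|B_\phi-B\|^2=2\alpha^2(1-\cos\phi)$.

Let $\delta>\delta_*$. We have $2\alpha s_2\tau'\to\delta_*^2$ as $(s_1,s_2)\to(M,1)$, and $s_2\tau'<\alpha$. So we can choose $s_1,s_2$ with $as_i^2\ne1$, and $\phi\in(0,\pi)$, such that
$$2\alpha s_2\tau'<2\alpha^2(1-\cos\phi)<\delta^2.$$
For $C=I-aB_\phi^*B$ we compute
$$I+PC=\begin{pmatrix}2-as_1(\alpha\cos\phi+\beta)&-as_2\alpha\sin\phi\\-as_1\alpha\sin\phi&as_2(\alpha\cos\phi-\beta)\end{pmatrix},$$
$$\det(I+PC)=2as_2\big(s_2\tau'-\alpha(1-\cos\phi)\big)<0.$$
Hence $\det(\ell I+PC)=0$ for some $\ell>1$. Choose $w_*\ne0$ with $PCw_*=-\ell w_*$. Then
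$$(I-aB_\phi^*B)w_*=-\ell Pw_*,\qquad(I-aB_{-\phi}^*B)(-Pw_*)=\ell w_*.$$
Given $N$, let $w_0$ be a small nonzero multiple of $(I-aB^2)^{-N}w_*$. We have shown the following.

(∗) *For every $\delta>\delta_*$ and $N\ge1$, there is a planar sequence $\{w_n\}$ of the form (3.1), with $T=B$, such that $w_0$ is arbitrarily small and $\|w_n\|\to\infty$. It uses $B$ for $n<N$, and then $B_\phi$ and $B_{-\phi}$ alternately. The paths $B_{\pm t\phi}$ are regular and stay at distance less than $\delta$ from $B$.*

Now take $L_0>\delta$ and $\sigma\in(1,M)$ with $a\sigma^2\ne1$. The numbers $z_n=(1-a\sigma^2)^n$ are distinct and tend to $0$. Choose $N$ such that $L_0|z_n-1|>\delta$ for $n\ge N$. By (∗), Lemma 3.1 applies to $T=\mathrm{diag}(\sigma,B)$ and $x_n=(z_n,w_n)$. The resulting value $h=L_0\|Tx_0\|$ can be made arbitrarily close to $\delta_*$.

**Example 3.4.** *For every $\eta>0$ there is $K$, depending only on $\eta$, such that*
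$$H(\kappa,\tau)\le\lambda\kappa^2\tau,\qquad\text{where }\lambda=\max\Big\{K,\ \Big(\frac12+\eta\Big)\log\frac1{\kappa^3\tau}\Big\}.\tag{3.2}$$

Here an oscillation pushes the iterates along the kernel until (1.4) permits the instability (∗).

Put $L_0=\lambda\kappa^2\tau$. If $L_0\ge\delta_*$, then Example 3.3 proves (3.2). So assume $L_0<\delta_*$, which implies $\lambda^2\kappa^3\tau\le2$. With $\gamma=\lambda\tau=L_0/M^2$, we get
$$\tau\le2/\lambda^2,\qquad\gamma\le L_0\le2/\lambda.$$
Below, $K$ is large, and $o(1)$ denotes quantities that tend to zero as $\lambda\to\infty$, uniformly in $\kappa$, $\tau$ and $n$.

Fix $\vartheta\in(0,1/2]$ such that $A_0=\sqrt{1-\vartheta^2}$ satisfies $(1+2\eta)A_0>1$. Let
$$E_\phi=\begin{pmatrix}\sigma&0&0\\0&s\cos\phi&s\sin\phi\end{pmatrix},\qquad z_0=(\vartheta,A_0/M,0).$$
Define $z_n=(p_n,q_n,k_n)$ by
$$z_{n+1}=z_n-aE_{\pm\phi_n}^*E_0z_n,\qquad\phi_n=\frac1M\min\{L_0\|z_n-z_0\|,\delta_*\},$$
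with the sign opposite to that of $q_n$. In coordinates,
$$p_{n+1}=(1-a\sigma^2)p_n,\qquad q_{n+1}=(1-as^2\cos\phi_n)q_n,\qquad k_{n+1}=k_n+as^2|q_n|\sin\phi_n.$$

First take the limiting values $\sigma=1$ and $s=M$. Put $A_n=M|q_n|$ and $y_n=L_0k_n$. Since $\phi_n^2\le2\tau$,
$$(1-2\tau-\phi_n^2)A_n\le A_{n+1}\le(1-2\tau)A_n,\tag{3.3}$$
$$y_{n+1}-y_n=(2-o(1))\gamma A_nM\phi_n.\tag{3.4}$$
We claim that $y_N>\delta_*$ for some $N$. Suppose instead that $y_n\le\delta_*$ for all $n$.

Let $n_1=\lceil4/\gamma\rceil$. For $n\le n_1$, (3.3) gives
$$A_n\ge(1-4\tau)^{n_1}A_0=(1-o(1))A_0.$$
There are at least $1/\gamma$ odd integers $n$ in $[1/\gamma,n_1)$. Each satisfies $n\ge M^2\ge1/a$, and therefore $p_n=(1-a)^n\vartheta\le\vartheta/2$. (If $a>1$, then $p_n$ is negative.) For these $n$ we have $M\phi_n\ge L_0\vartheta/2$. By (3.4),
$$y_{n_1}\ge L_0\vartheta/2.\tag{3.5}$$

Next, (3.4) and our supposition give
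$$\sum_nA_n\phi_n^2\le\frac{\delta_*}{M^2}\sum_nA_nM\phi_n\le\frac{\delta_*^2}{M^2\gamma}\le\frac2\lambda.$$
Summing the left inequality in (3.3) and using $A_n\to0$, we find
$$2\tau\sum_{n\ge n_1}A_n\ge A_{n_1}-\frac2\lambda=(1-o(1))A_0.\tag{3.6}$$

Finally, $M\phi_n\ge y_n$, so (3.4) gives $\log(y_{n+1}/y_n)\ge(2-o(1))\gamma A_n$ for $n\ge n_1$. With (3.5) and (3.6), this yields
$$(1-o(1))A_0\lambda\le\log\frac{2\delta_*}{\vartheta L_0}\le\log\frac{2\sqrt2}{\vartheta\lambda\sqrt{\kappa^3\tau}}\le\frac12\log\frac1{\kappa^3\tau}\le\frac\lambda{1+2\eta}.$$
For large $K$ this contradicts $(1+2\eta)A_0>1$. The claim follows.

The point $z_N$ depends continuously on $(\sigma,s)$. So $y_N>\delta_*$ remains true for $\sigma,s\in(1,M)$ close to $1$ and $M$ respectively. We also require $a\sigma^2\ne1$, which makes the $p_n$ distinct. From index $N$ on, use $E_0$ in place of $E_{\pm\phi_n}$. Then $k_n=k_N$ and $L_0\|z_n-z_0\|\ge y_N$ for $n\ge N$.

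Take $\{w_n\}$ from (∗) with this $N$ and with $\delta_*<\delta<y_N$. Put $x_n=(z_n,w_n)$ and $T=\mathrm{diag}(E_0,B)$. For $1\le n<N$ only the first block varies, along regular matrices, and
$$\|E_{\pm t\phi_n}-E_0\|\le s\phi_n<L_0\|x_n-x_0\|.$$
For $n\ge N$ only the second block varies, and it moves by less than $\delta<L_0\|x_n-x_0\|$. Lemma 3.1 gives a smooth map $\mathbb R^5\to\mathbb R^4$ for which (1.2) diverges. Since $\|Tx_0\|$ can be made arbitrarily close to $1$, we obtain (3.2).

**Theorem 3.5.** *Estimates (1.7) and (1.8) hold for all $\kappa>1$ and $0<\tau<1$, and (1.9) holds uniformly in $\kappa>1$. They remain true if the definitions of $H$ and $H_{\rm inv}$ admit only $C^\infty$ maps in at most five unknowns and only the constant step $2(1-\tau)/M^2$.*

*Proof.* The lower estimates are Corollary 2.3. Examples 3.2 and 3.3 give
$$H\le H_{\rm inv}\le\min\{\sqrt2,\sqrt{(\kappa+1)\tau}\}\le\sqrt2\,\min\{1,\sqrt{\kappa\tau}\}.$$
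Example 3.4 with $\eta=1/2$ supplies the third term in (1.8). With $\eta$ arbitrarily small, it gives the upper estimate in (1.9). All three examples are smooth, have at most five unknowns, and apply to the constant step. □

## References

[1] I.K. Argyros and S. George, *An extension of a theorem by B.T. Polyak on gradient-type methods*, Nonlinear Funct. Anal. Appl., **18(3)** (2013), 411–420.

[2] S. Arora, Z. Li and A. Panigrahi, *Understanding gradient descent on edge of stability in deep learning*, arXiv:2205.09745 (2022).

[3] F. John, *Rotation and strain*, Comm. Pure Appl. Math., **14** (1961), 391–413.

[4] L.E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu and R. Vidal, *Convergence rates for gradient descent on the edge of stability in overparametrised least squares*, arXiv:2510.17506 (2025).

[5] S. Oymak and M. Soltanolkotabi, *Overparameterized nonlinear learning: Gradient descent takes the shortest path?*, arXiv:1812.10004 (2018).

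[6] S. Oymak and M. Soltanolkotabi, *Towards moderate overparameterization: global convergence guarantees for training shallow neural networks*, arXiv:1902.04674 (2019).

[7] B.T. Polyak, *Gradient methods for solving equations and inequalities*, USSR Comput. Math. Math. Phys., **4(6)** (1964), 17–32.

[8] G. Zames, *On the input-output stability of time-varying nonlinear feedback systems, Part I*, IEEE Trans. Automat. Control, **11** (1966), 228–238.
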